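# Robust Recovery of the Central Subspace in Polynomial Time for Predictors Satisfying a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods that recover the Central Subspace (CS) without a linearity condition usually optimize a nonconvex index of the projected data, with no guarantee that the optimum can be found or that it resists contamination. We obtain guarantees of both kinds when the predictor has a bounded mean and a bounded Poincaré constant, its distribution being otherwise unknown. After fewer than half of the observations are arbitrarily replaced, the sample can be reweighted so that, up to approximate symmetries, it has only polynomially many projections of a fixed dimension, and these can be listed. Two consequences follow. First, every weakly continuous projection index, including the kernel-smoothed Rényi index, can be globally maximized to any fixed accuracy, for an arbitrary response and sufficiently small contamination. Second, for a general class of regression models with known structural dimension, the exact minimax bias for the CS is attained to any fixed accuracy at every known contamination level below one half. The sample size and running time are polynomial in the number of predictors, with an exponent that depends on the accuracy and the other fixed parameters.

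*Key Words and Phrases:* Minimax bias; Poincaré inequality; Projection pursuit; Rényi divergence; Robustness; Sufficient dimension reduction.

## 1 Introduction

The Central Subspace (CS) for the regression of $Y$ on $X\in\mathbb R^p$ is the smallest subspace such that $Y$ is independent of $X$ given the projection of $X$ onto it. Inverse regression [19] estimates it by an eigendecomposition, but requires a linearity condition on $X$. The methods of Xia et al. [23] and Yin and Cook [24] avoid this condition by optimizing a criterion over all projections. Iaci and Sriram [13] proposed the Rényi divergence as the criterion, with the aim of making such a method inherently robust. They compute their estimate by local optimization from the best of many random starting values.

Two questions underlie this approach. Can a criterion of this kind be optimized globally when $p$ is large? Can a computable method be as robust as the best possible method, when the link and the distribution of the predictor are both unknown?

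The closest results mostly concern normal predictors. For uncontaminated data, Damian et al. [4] recover the CS in polynomial time, with a sample exponent set by the link. Diakonikolas et al. [6], [7] allow corrupted responses, and a nearly best-fitting halfspace is found in [9]. Das et al. [5] allow a fraction $\varepsilon$ of entire observations to be corrupted, and obtain an error of order $\sqrt\varepsilon$ for a class of single-index links. Beyond normality, Diakonikolas et al. [10] bound the prediction error under log-concave predictors. Klivans et al. [15] study optimal classification error under contamination, given an uncontaminated reference sample of predictors. Kothari et al. [16] robustly estimate the moments of distributions that satisfy a Poincaré inequality. We know of no earlier result that gives global optimization of a general index, or the exact minimax bias for the CS, in polynomial time under an unknown nonnormal distribution of the predictor.

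We answer both questions affirmatively, to any fixed accuracy, under a Poincaré inequality. Section 2 states the underlying structural theorem, applies it to the Rényi index and gives the algorithms. Section 3 treats the minimax bias, and Section 4 discusses limitations. All proofs are in the Appendix.

### 1.1 Motivation

A grid on the unit sphere has exponentially many points, but many of them give nearly the same view of the data. Suppose that $X$ has independent standardized coordinates. The law of $a^\top X$ is then nearly determined by the few large coordinates of $a$, since the others contribute an approximately normal term. There are only polynomially many choices for the large coordinates.

Independence turns out to be unnecessary. The cumulants of $X$, together with the response, define a seminorm $N$ that takes the place of the largest coordinate. Under a Poincaré inequality, the sphere has a net of polynomial size for $N$. For a standardized predictor, if $a$ and $b$ are distant unit vectors with $N(a-b)$ small, then the reflection exchanging them nearly preserves *all* low-dimensional projections at once. This allows nested minimizations and maximizations over projections, which is what the minimax bias requires.

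Several tools are borrowed. The reweighting is a version of the filter of [8], and the polynomials $\pi_j$ below were used for Poincaré distributions by Liu and Li [20]. The net comes from the Gaussian shift proof of the dual Sudakov inequality [18]; related uses of nets and of random contractions of tensors appear in [2] and [21]. Section 3 uses the minimum distance principle of Donoho and Liu [11], and a core-set argument in the spirit of [1].

## 2 Methodology

### 2.1 Introduction

A fixed increasing transformation of the response does not change the CS, so we take $Y\in[0,1]$. For $\rho\ge1$, call $X$ *$\rho$-regular* if $|\mathrm EX|\le\rho$ and

$$\operatorname{var}f(X)\le\rho^2\,\mathrm E|\nabla f(X)|^2\tag{1}$$

for all bounded smooth $f$ with bounded gradient. Inequality (1) holds with a constant free of $p$ for strongly log-concave laws, and for independent standardized log-concave coordinates. It persists, with a change of constant, under Lipschitz maps and under multiplication of the density by a factor bounded above and below [17]. Thus $X$ may be skewed and nonlinearly dependent.

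Let $P$ be the law of $(Y,X)$, and $P_n$ the empirical law of $n$ independent observations. Under *replacement contamination*, an adversary inspects the sample and changes at most $\varepsilon n$ observations. Let $\mathcal I$ index the unchanged ones.

A *$k$-frame* is a matrix with $k$ orthonormal columns. It *extends* $B$ if its first columns are those of $B$. For a law $Q$ and a frame $H$, let $Q_H$ be the law of $(Y,H^\top X)$ under $Q$. Let $\mathcal F_r$ be the set of $r$-Lipschitz functions with values in $[0,1]$, and write $Qf=\int f\,dQ$. The distance $\beta(Q,Q')=\sup_{f\in\mathcal F_1}|Qf-Q'f|$ metrizes weak convergence and is at most the total variation distance TV.

All parameters other than $n$ and $p$ are fixed, and constants may depend on them. "With high probability" means with probability tending to one as $p\to\infty$, uniformly over the admissible laws, sample sizes and contaminations. Algorithms may use real arithmetic, eigendecompositions and normal random numbers.

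### 2.2 Cumulants of the predictor

Identify a symmetric tensor $T$ of order $j$ with the polynomial $T(t)=\langle T,t^{\otimes j}\rangle$. Its Frobenius norm satisfies $\|TT'\|\le\|T\|\|T'\|$. Write $T(v,\cdot)$ and $T(S,\cdot)$ for its contractions with a vector and a matrix. For a formal power series $F$ in $t\in\mathbb R^p$, let $F_j=[F]_j$ be its part of degree $j$.

For a tensor-valued function $\xi$ and a finite measure $\nu$, put $\sigma_\nu(\xi)=\sup_{\|W\|=1}(\nu\langle W,\xi\rangle^2)^{1/2}$. For a fixed tensor $T$ and a real function $g$,

$$\sigma_\nu(\xi T)\le\sigma_\nu(\xi)\|T\|,\qquad\|\nu(g\xi)\|\le(\nu g^2)^{1/2}\sigma_\nu(\xi).\tag{2}$$

Define $M(t)=\mathrm Ee^{t^\top X}$, $\Lambda=\log M$ and $\pi_j(x)=[e^{t^\top x}/M(t)]_j$.

**Proposition 1.** *If $X$ is $\rho$-regular, then for $j\ge1$:*

*(i) $\sigma_P(\pi_j)\le\rho^j$.*

*(ii) $\|\Lambda_j(v,\cdot)\|\le\rho^j/j$ and $|M_j(v)|\le\rho^j$ for every unit vector $v$.*

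*(iii) If $j\ge3$, then $\|\Lambda_j(S,\cdot)\|\le\rho^j\|S\|/j$ for every matrix $S$.*

These bounds, proved in Appendix A.1, do not involve $p$.

### 2.3 Approximate symmetries

Fix $k$. An orthogonal $p\times p$ matrix $O$ is a *$\delta$-symmetry* of $Q$ if

$$\beta(Q_H,Q_{OH})\le\delta\quad\text{for every $k$-frame }H.$$

The same bound then holds for smaller frames. The inverse of a $\delta$-symmetry is a $\delta$-symmetry, and the errors add under composition.

**Theorem 1 (Polynomially many projections).** *Fix $\rho$, $k$, $\varepsilon<1/2$ and $\delta>0$. There are a constant $C$ and algorithms using at most $n^C$ operations with the following properties. Let $X$ be $\rho$-regular, let $Y$ be arbitrary, and let $n\ge p^C$. With high probability, the contaminated sample is reweighted into a law $Q$ such that:*

*(i) $Qf\ge n^{-1}\sum_{i\in\mathcal I}f(Y_i,X_i)-\delta$ for all $f$ with values in $[0,1]$. In particular, $\mathrm{TV}(Q,P_n)\le\varepsilon+\delta$.*

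*(ii) $Q(v^\top X)^2\le C$ for every unit vector $v$.*

*(iii) Given $l\le k$ and a frame $B$ with at most $l$ columns, possibly none, a list $\mathcal L_l(B)$ of at most $p^C$ $l$-frames extending $B$ is computed. Except with probability $e^{-p/2}$ over its construction, every $l$-frame $H$ extending $B$ satisfies $OH\in\mathcal L_l(B)$ for some $\delta$-symmetry $O$ of $Q$.*

Appendix A.2 contains the proof. Part (iii) has no error term in $\varepsilon$: the symmetries apply to $Q$ itself, including the outliers that survive the reweighting. We write $\mathcal L_l$ when $B$ is empty.

### 2.4 Global maximization of an index

Let $J$ be a weakly continuous real function of laws on $[0,1]\times\mathbb R^k$. Put

$$\omega(u)=\sup\{|J(P')-J(Q')|:\ P'\text{ has a $\rho$-regular predictor},\ \beta(P',Q')\le u\}.$$

The laws $P'$ form a compact set, so $\omega(u)\to0$ as $u\to0$. For $0<\alpha<1$, the index of [13] is

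$$\mathcal R_\alpha(A)=\frac1{\alpha-1}\log\iint f(y,z)^\alpha\{f(y)f(z)\}^{1-\alpha}\,dy\,dz,$$

where the densities are those of $Y$ and $Z=A^\top X$. Applying it after convolution with a normal kernel of fixed bandwidth gives a weakly continuous $J$. Another example is minus the least squares error of the best link in $\mathcal F_r$.

**Theorem 2 (Global maximization).** *Let $X$ be $\rho$-regular, and fix $k$ and $\delta>0$. The following hold with high probability when $n\ge p^C$, for a suitable constant $C$.*

*(i) For fixed $\varepsilon<1/2$, at most $n^C$ operations and evaluations of $J$ give a $k$-frame $\widehat A$ with*
$$J(P_{\widehat A})\ge\sup_AJ(P_A)-2\omega(\varepsilon+\delta).$$

*(ii) Suppose that translating $(Y,X)$ by any vector $v$ changes $P$ by at most $L|v|$ in total variation, for a fixed $L$. If $\varepsilon$ is below a positive constant depending on $\rho,k,L,\alpha,\delta$, then at most $n^C$ operations give a $k$-frame with $\mathcal R_\alpha(\widehat A)\ge\sup_A\mathcal R_\alpha(A)-\delta$.*

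The proof is in Appendix A.3. No dimension reduction model is assumed, so the theorem also applies when $k$ is smaller than the structural dimension.

### 2.5 Computational algorithms

The integers $m,m_0$ and the accuracies $\kappa,\eta$ are constants chosen in Appendix A.2.

**Reweighting algorithm:**

*Step 0:* Put $\gamma=1/2-\varepsilon$, $c=2(\gamma\delta)^{-1/2}$ and $K=16c\rho$. Set all weights $w_i=1$, and set $R_0=1$ and $j=1$. Throughout, $\nu$ gives mass $w_i/n$ to observation $i$.

*Step 1:* Put $\xi(x)=[e^{t^\top x}(R_0+\dots+R_{j-1})]_j$ and $s_j=4\rho K^{j-1}$.

*Step 2:* Let $\bar\xi=\nu(\xi)/\nu(1)$. If $\sigma_\nu(\xi-\bar\xi)\le cs_j$, go to Step 3. Otherwise take a unit $W$ attaining this norm. Let $u_i$ be the squared deviation of $\langle W,\xi(X_i)\rangle$ from the unweighted median of these $n$ numbers. Multiply $w_i$ by $1-u_i/\max\{u_l:w_l>0\}$ and repeat Step 2.

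*Step 3:* Set $R_j=-\bar\xi$. If $j<m$, increase $j$ and return to Step 1. Otherwise output $Q=\nu/\nu(1)$ and $R=R_0+\dots+R_m$.

**Listing algorithm,** for one new column orthogonal to a subspace $E$:

*Step 0:* Divide $[0,1]$ into $m_0$ equal slices, with indicators $1_s(Y)$. Compute, up to degree $m$,
$$\widehat\Lambda=-\log R,\qquad G_s=R\cdot Q\{1_s(Y)e^{t^\top X}\}.$$
Let $\mathcal T$ consist of the tensors $G_{s,j}$ and $\widehat\Lambda_j$ for $1\le j\le m$, omitting $\widehat\Lambda_2$. Define
$$N(v)=\sum_{T\in\mathcal T}\|T(v,\cdot)\|_{\rm op}.$$
Here $T(v,\cdot)$ is read as a scalar, a vector or a $p\times p^{j-2}$ matrix, according as the order $j$ of $T$ is one, two or larger.

*Step 1:* Round the eigenvalues of $\widehat\Lambda_2$ to multiples of $\kappa$, and let $\Pi_l$ be the resulting spectral projections. Put $E'=\bigoplus_l\Pi_lE$, and let $V_l$ be the orthogonal complement of $\Pi_lE$ in the range of $\Pi_l$.

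*Step 2:* For each nonzero $V_l$, compute a $9\eta$-net of its unit sphere for $N$, as in Lemma 3.

*Step 3:* For every choice of one vector $b_l$ from each net, list a Euclidean $\kappa$-net of the unit vectors in $E'+\operatorname{span}\{b_l\}$ that are orthogonal to $E$.

## 3 Minimax bias

### 3.1 Introduction

Fix the structural dimension $d$. A *model* is a sequence of nonempty, weakly closed sets $\mathcal M_q$, $q\ge d$, of laws on $[0,1]\times\mathbb R^q$, such that:

- (M1) Under each law, $X$ is $\rho$-regular and the first $d$ coordinate axes span the CS.
- (M2) If $P\in\mathcal M_q$ and the $l$-frame $H$ extends $[e_1\cdots e_d]$, then $P_H\in\mathcal M_l$.
- (M3) Appending an independent standard normal predictor maps $\mathcal M_q$ into $\mathcal M_{q+1}$.

Each $\mathcal M_q$ is tight, and therefore compact. For a $p\times d$ frame $A$, let $\mathcal M(A)$ consist of the laws $P$ with $P_H\in\mathcal M_p$ for the $p$-frames $H$ extending $A$. The link and the law of the predictor may both range over nonparametric classes, as in Section 3.3.

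We consider two contamination schemes. Under replacement, let $\mathcal N_\varepsilon(P)$ be the set of $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$. Under *Huber contamination* [12], the sample is drawn independently from a member of $\mathcal N_\varepsilon(P)=\{Q:Q\ge(1-\varepsilon)P\}$.

The loss is the sine of the largest principal angle, and the radius of a set of frames is measured in this loss:

$$\ell(B,A)=\{1-\sigma_{\min}^2(A^\top B)\}^{1/2},\qquad\operatorname{rad}\mathcal A=\min_B\sup_{A\in\mathcal A}\ell(B,A).$$

The empty set has radius zero. Define

$$b(\varepsilon)=\sup_p\ \sup_Q\ \operatorname{rad}\{A:\ Q\in\mathcal N_\varepsilon(P)\text{ for some }P\in\mathcal M(A)\}.\tag{3}$$

For each $p$, the supremum over $Q$ is the smallest maximum bias of any functional that is given the contaminated law exactly. Thus $b(\varepsilon)$ is the minimax bias with unlimited data and computation.

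### 3.2 Attaining the minimax bias

**Theorem 3 (Minimax bias).** *Fix a model, either contamination scheme, $0\le\varepsilon<1/2$ and $\delta>0$.*

*(i) There are a constant $C$ and an estimator $\widehat A$, depending on these choices and computed in at most $n^C$ operations, such that for $n\ge p^C$ and every $P\in\mathcal M(A)$, with high probability*
$$\ell(\widehat A,A)\le b(\varepsilon)+\delta.$$

*(ii) Let $\varepsilon'=\varepsilon$ under Huber contamination, and fix $\varepsilon'<\varepsilon$ under replacement. There is $c_0>0$ such that, for all large $p$ and $n$, every estimator has loss at least $b(\varepsilon')-\delta$ with probability at least $c_0$, for some law in the model and some contamination.*

See Appendix A.4 for the proof. The two bounds agree at every level under Huber contamination. Since $b$ is monotone, they agree at all but countably many levels under replacement.

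The estimator approximates a center of the set of frames that no low-dimensional projection can refute. According to the scheme, put

$$\Delta_r(P',Q')=\sup_{f\in\mathcal F_r}\{P'f-\varepsilon-Q'f\}\qquad\text{or}\qquad\sup_{f\in\mathcal F_r}\{(1-\varepsilon)P'f-Q'f\}.$$

For $r\ge1$ this is $r$-Lipschitz in each argument with respect to $\beta$. For finitely supported laws it is the value of a linear program. The constants $q\ge2d$ and $r$ are chosen in Appendix A.4. Put $\tau=1/(9r)$ and $\delta_1=\tau/r$.

**Minimax algorithm:**

*Step 0:* Apply Theorem 1 with $k=q$ and accuracy $\delta_1$. Under Huber contamination, use a fixed replacement level in $(\varepsilon,1/2)$. Fix a finite set $\mathcal M'$ of finitely supported laws within Hausdorff $\beta$-distance $\delta_1$ of $\mathcal M_q$. This set does not depend on $n$ or $p$.

*Step 1:* For a $d$-frame $A$, define $\widehat\psi(A)=\max_{H\in\mathcal L_q(A)}\min_{P'\in\mathcal M'}\Delta_r(P',Q_H)$.

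*Step 2:* For $B\in\mathcal L_d$, let $\mathcal C(B)$ consist of the frames $FU$, where $F\in\mathcal L_{2d}(B)$ and $U$ comprises the first $d$ columns of a member of a fixed fine net of the orthogonal group of $\mathbb R^{2d}$. With $\max\emptyset=0$, compute
$$v(B)=\max\{\ell(B,A):A\in\mathcal C(B),\ \widehat\psi(A)\le6\tau\}.$$

*Step 3:* Output a minimizer $\widehat A$ of $v$ over $\mathcal L_d$.

### 3.3 Log-concave predictors

Let $X$ be log-concave and $\rho$-regular, with covariance at least $\rho^{-2}I$. Let $Z=A^\top X$ have density $f_Z$, and let $F_z$ be the law of $Y$ given $Z=z$. Assume that $\beta(F_z,F_{z'})\le\rho|z-z'|$ on $\mathbb R^d$, and that for every unit $e\in\mathbb R^d$,

$$\sup_{s\in\mathbb R}\int\beta(F_z,F_{z+se})\min\{f_Z(z),f_Z(z+se)\}\,dz\ge\lambda>0.\tag{4}$$

Condition (4) says that every direction of the CS affects the response.

**Proposition 2.** *For fixed $d,\rho,\lambda$, these laws form a model whenever any exist, and $b(\varepsilon)\le C(d,\rho,\lambda)\,\varepsilon$.*

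This is proved in Appendix A.5. In this model, Theorem 3 therefore gives an error of order $\varepsilon$ in polynomial time at each fixed $\varepsilon>0$, with no linearity condition.

## 4 Discussion

The results are polynomial-time approximation schemes. Their exponents come partly from compactness arguments and will be large, so the algorithms are not proposed for direct use. A universal exponent should not be expected: even for uncontaminated normal predictors, low-degree polynomial methods can require an arbitrarily high power of $p$ observations, depending on the link [4].

The constants $\rho$ and $\varepsilon$ are taken as known, as are $d$ and the model in Theorem 3. Inequality (1) excludes discrete and heavy-tailed predictors, although the contaminating observations are unrestricted.

## A Appendix

### A.1 Proof of Proposition 1

Inequality (1) implies exponential tails [17], so by truncation it applies to polynomials. By definition, $\pi_0=1$, and for $j\ge1$ we have $\mathrm E\pi_j=0$ and $\partial\pi_j/\partial x_i=t_i\pi_{j-1}$. Hence, for symmetric $W$,

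$$\mathrm E\langle W,\pi_j\rangle^2\le\rho^2\sum_i\mathrm E\langle W(e_i,\cdot),\pi_{j-1}\rangle^2\le\rho^2\sigma_P(\pi_{j-1})^2\|W\|^2.$$

This gives (i).

Put $\mu=\mathrm EX$ and $\bar X=X-\mu$. Comparing degrees in $\nabla\Lambda-\mu=\mathrm E(\bar Xe^{t^\top X})/M$ gives
$$j\Lambda_j(v,\cdot)=\mathrm E(v^\top\bar X\,\pi_{j-1}),\qquad j\ge2.$$
By (1), (2) and (i), this has norm at most $\rho^j$ for unit $v$. The case $j=1$ is the bound on $\mu$. The coefficients of $M(zv)=\exp\Lambda(zv)$ are therefore dominated by those of $\exp(\sum_j\rho^jz^j/j)=(1-\rho z)^{-1}$. This proves (ii).

For (iii), we may take $S$ symmetric. Let $\Gamma_i=\mathrm E(\bar X\otimes\pi_i)$, viewed as a $p\times p^i$ matrix, so that $\|\Gamma_i\|_{\rm op}\le\rho^{i+1}$. We have

$$\langle S,\nabla^2\Lambda\rangle=\mathrm E(\bar X^\top S\bar Xe^{t^\top X})/M-(\nabla\Lambda-\mu)^\top S(\nabla\Lambda-\mu).$$

The part of degree $j-2\ge1$ reads

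$$j(j-1)\Lambda_j(S,\cdot)=\mathrm E(\bar X^\top S\bar X\,\pi_{j-2})-\sum_{i=1}^{j-3}\operatorname{Sym}(\Gamma_i^\top S\Gamma_{j-2-i}).$$

The quadratic form can be centered because $\mathrm E\pi_{j-2}=0$, and its variance is at most $4\rho^4\|S\|^2$ by (1). The right side thus has norm at most $\{2+(j-3)\}\rho^j\|S\|$. ∎

### A.2 Proof of Theorem 1

Assume that $\delta\le1/4$. It is essential that $K$ does not depend on $m$.

**Lemma 1.** *Fix $m$, let $n\ge p^{2m+1}$, and put $D=MR$. With high probability, Theorem 1(i) holds and, for $0\le j\le m$, every slice $s$ and every unit $t$,*

$$\|D_j\|\le K^j,\qquad\|G_{s,j}\|\le2K^j,\qquad|Q\{1_s(t^\top X)^j\}|\le2(3K)^jj!.\tag{5}$$

*Proof.* Each entry of $\pi_j$ is a polynomial in at most $j$ coordinates with bounded coefficients. Hence $\mathrm E\|\pi_j\|^4=O(p^{2j})$ by Proposition 1(ii). The empirical second moment matrix of $\pi_j$ therefore has mean squared Frobenius error $O(p^{2j}/n)$. So, with high probability, $\sigma_{P_n}(\pi_j)\le2\rho^j$ for all $j\le m$. The rest is deterministic on this event.

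Suppose that $\|D_i\|\le K^i$ for $i<j$. At stage $j$,
$$\xi(x)=\mu_j+\sum_{i=1}^j\pi_i(x)D_{j-i},\qquad\mu_j=[M(R_0+\dots+R_{j-1})]_j.$$
By (2), $\sigma_{P_n}(\xi-\mu_j)\le2\sum_{i=1}^j\rho^iK^{j-i}\le s_j$.

Consider an update in Step 2. At least $\gamma n$ unchanged observations lie weakly on each side of the median. The median is therefore within $s_j/\sqrt\gamma$ of $\langle W,\mu_j\rangle$, and
$$n^{-1}\sum_{i\in\mathcal I}u_i\le4s_j^2/\gamma=\delta c^2s_j^2.$$
On the other hand, $n^{-1}\sum_iw_iu_i>c^2s_j^2$, because the weighted mean minimizes the weighted sum of squared deviations. Thus at most a fraction $\delta$ of the mass removed by the update comes from $\mathcal I$.

The total mass removed over all stages is at most one, so $\mathcal I$ loses at most $\delta$. Since $Q\ge\nu$, this gives Theorem 1(i). Each update sets another weight to zero, so there are at most $n$ updates.

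At the end of stage $j$, the restriction of $\nu$ to $\mathcal I$ has mass at least $1/4$ and is dominated by both $\nu$ and $P_n$. The triangle inequality for this measure gives
$$\|D_j\|=\|\mu_j-\bar\xi\|\le2(s_j+cs_j)\le K^j,$$
which completes the induction.

Also, $\sigma_\nu([e^{t^\top X}R]_j)=\sigma_\nu(\xi-\bar\xi)\le K^j$, and later updates can only reduce this quantity. Since $Q\le4\nu$, (2) gives $\|G_{s,j}\|\le2K^j$.

Finally, $Q(1_se^{t^\top X})=G_sM/D$. Along a unit direction, its coefficients up to degree $m$ are dominated by those of
$$\frac2{1-Kz}\cdot\frac1{1-\rho z}\cdot\frac{1-Kz}{1-2Kz},$$
which are at most $2(3K)^j$. ∎

**Lemma 2.** *Given $k$, $K$ and $\delta_0>0$, there are $m\ge2$ and $\theta>0$ with the following property. Let $\nu,\nu'$ be measures on $\mathbb R^k$. Suppose that, in every unit direction, their moments of each order $0\le j\le m$ are at most $2(3K)^jj!$ in absolute value and differ by at most $\theta$. Then $\beta(\nu,\nu')\le\delta_0$.*

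*Proof.* Otherwise take counterexamples with $m\to\infty$ and $\theta\to0$. By tightness, both measures converge weakly along a subsequence. By uniform integrability, the limits have equal moments that obey the same bounds. Their moment generating functions are finite near zero, so the limits coincide. This is a contradiction. ∎

Take $m_0=\lceil2k/\delta\rceil$ and $\delta_0=\delta/(2km_0)$, and obtain $m,\theta$ from Lemma 2. Work on the event of Lemma 1. Part (ii) of the theorem follows from (5).

We next bound $N$. We have $\widehat\Lambda=\Lambda-\log D$, and the first $m$ coefficients of $\log D$ have bounded Frobenius norm by (5). By Proposition 1 and (5), there is thus a constant $L_0$ such that:

- $\|\widehat\Lambda_2\|_{\rm op}\le L_0$;
- members of $\mathcal T$ of order one or two have Frobenius norm at most $L_0$;
- members of order $j\ge3$ satisfy $\|T(v,\cdot)\|\le L_0|v|$ and $\|T(S,\cdot)\|\le L_0\|S\|$.

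In the last case, let $T_i$ be the $p\times p^{j-2}$ matrix $T(e_i,\cdot)$. The two inequalities say that $\sum_iT_iT_i^\top$ and $\sum_iT_i^\top T_i$ have operator norm at most $L_0^2$. Under these conditions, the matrix Gaussian series inequality [22, Theorem 4.1.1] states that
$$\mathrm E\Big\|\sum_ig_iT_i\Big\|_{\rm op}\le L_0\{2\log(p+p^{j-2})\}^{1/2}$$
for standard normal $g$. For orders one and two, $\mathrm E\|T(g,\cdot)\|\le\|T\|$. Consequently, for a constant $L\ge L_0$,

$$N(v)\le L|v|,\qquad\mathrm EN(g)\le L\sqrt{\log p}.\tag{6}$$

**Lemma 3.** *Assume (6) and fix $\eta\in(0,1)$. For any subspace $V$, a $9\eta$-net of its unit sphere for $N$ can be computed in time polynomial in $p$, with failure probability at most $p^{O(1)}2^{-p}$.*

*Proof.* Put $\bar L=L\sqrt{\log p}$. If $\dim V\le16\bar L^2/\eta^2$, a Euclidean $(\eta/L)$-net has polynomial size. One is obtained by normalizing the points of a sufficiently fine lattice in the ball of radius two.

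Otherwise let $g$ be standard normal in $V$. Jensen's inequality gives $\mathrm EN(g)\le\bar L$, so $\mathrm EN(g/|g|)=\mathrm EN(g)/\mathrm E|g|\le\eta/2$. Except with probability $2^{-p}$, one of $p$ trials gives a unit $u\in V$ with $N(u)\le\eta$.

Put $\varsigma=\eta/(2\bar L)$. The symmetric set $\{x:N(\varsigma x)\le\eta\}$ has normal measure at least $1/2$. Shifting a symmetric set by $z$ multiplies its normal measure by at least $e^{-|z|^2/2}$. Therefore, for every unit $a\in V$,

$$\Pr\{N(\varsigma g-a)\le\eta\}\ge\tfrac12p^{-2L^2/\eta^2}=:\zeta.$$

Take a maximal set of unit vectors with pairwise $N$-distances exceeding $2\eta$. The displayed events are disjoint for its members, so it has at most $1/\zeta$ of them. Draw $\lceil p/\zeta\rceil$ copies of $\varsigma g$. Except with probability $e^{-p}/\zeta$, each member is within $\eta$ of a draw. Every unit $a$ is then within $3\eta$ of a draw.

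For each draw $x$, minimize the convex Lipschitz function $N(b_0-x)$ over the unit ball of $V$ to accuracy $\eta$, by projected subgradient descent. List a unit vector $b=b_0+zu$ with $|z|\le2$. If $N(a-x)\le3\eta$, then $N(a-b)\le3\eta+4\eta+2\eta$. ∎

*Proof of Theorem 1(iii).* Let $\dim E<k$, and let $a$ be a unit vector orthogonal to $E$. We show that a $(\delta/k)$-symmetry fixing $E$ pointwise carries $a$ into the output of the listing algorithm.

There are at most $l_0=2L/\kappa+2$ spectral projections. Decompose $a=a_0+\sum_lc_la_l$, with $a_0\in E'$ and unit vectors $a_l\in V_l$. Choose net points with $N(a_l-b_l)\le9\eta$, and define an orthogonal map $O_l$ with $O_la_l=b_l$ as follows.

- If $|a_l-b_l|\ge\sqrt\eta$, use the reflection along $a_l-b_l$. Then $N(O_lt-t)\le18\sqrt\eta$ for $|t|\le1$.
- Otherwise use the rotation in the plane of $a_l$ and $b_l$, or the identity if they are equal. It moves each such $t$ by at most $\sqrt\eta$, so $N(O_lt-t)\le L\sqrt\eta$.

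The product $O'$ of these maps fixes $E'$ and commutes with every $\Pi_l$. The unit vector $O'a$ lies in $E'+\operatorname{span}\{b_l\}$ and is orthogonal to $E$. A further plane rotation, which fixes $E$ and is within $\kappa$ of the identity, moves it to a listed vector. Let $O$ be the composition.

By telescoping, $|T(t)-T(t')|\le mN(t-t')$ for $T\in\mathcal T$ and $t,t'$ in the unit ball. Hence, for $|t|\le1$,

$$|T(Ot)-T(t)|\le m\{l_0(18+L)\sqrt\eta+L\kappa\},\qquad|\widehat\Lambda_2(Ot)-\widehat\Lambda_2(t)|\le2(1+L)\kappa.$$

Now $Q\{1_s(t^\top X)^j\}=j!\,[G_s\exp\widehat\Lambda]_j(t)$ is a fixed polynomial in the bounded numbers $G_{s,i}(t)$ and $\widehat\Lambda_i(t)$. Choose first $\kappa$ and then $\eta$ so small that replacing $t$ by $Ot$ changes it by at most $\theta$, for all $s$ and $j\le m$.

For any $k$-frame $H$, apply Lemma 2 to $H^\top X$ and $(OH)^\top X$ on each slice. Rounding $Y$ to the slice midpoints gives
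$$\beta(Q_H,Q_{OH})\le1/m_0+m_0\delta_0\le\delta/k.$$

The list has polynomial size, because $l_0$ and $\dim E'$ are bounded. To construct $\mathcal L_l(B)$, append one listed column at a time in all possible ways, taking $E$ to be the span of the previous columns. Given $H$, move its columns into these lists successively. Each map fixes the columns already placed, and the product of at most $k$ such maps is a $\delta$-symmetry. A union bound over the polynomially many uses of Lemma 3 completes the proof. ∎

### A.3 Proof of Theorem 2

The sets $\{(y,x):(y,H^\top x)\text{ lies in a box}\}$ are intersections of $2k+2$ halfspaces, so they have VC dimension $O(p)$. The laws $P_H$ are uniformly tight. Partitioning a large cube into a fixed number of small boxes shows that, when $n/p\to\infty$,

$$\sup_H\beta\{(P_n)_H,P_H\}\to0\quad\text{in probability, uniformly in }P.\tag{7}$$

Apply Theorem 1 with accuracy $\delta/3$, and let $\widehat A$ maximize $J(Q_B)$ over $B\in\mathcal L_k$. With high probability, $\beta(Q_H,P_H)\le\varepsilon+2\delta/3$ for all $H$. Every $A$ then has a listed $B$ with $\beta(Q_B,P_A)\le\varepsilon+\delta$. Thus
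$$J(P_{\widehat A})+\omega(\varepsilon+\delta)\ge J(Q_{\widehat A})\ge J(Q_B)\ge J(P_A)-\omega(\varepsilon+\delta),$$
which is (i).

The integral defining $\mathcal R_\alpha$ is positive, and it is continuous in the joint density for the $L^1$ norm. Normal smoothing with bandwidth $h$ turns weak convergence into $L^1$ convergence, so the smoothed index $J_h$ is weakly continuous.

Under the assumption of (ii), the laws $P_A$ are tight and uniformly continuous under translation in total variation. By the Kolmogorov–Riesz theorem, they have densities in a compact subset of $L^1$ that depends only on $\rho,k,L$. Smoothing moves each by at most $Lh\sqrt{k+1}$ in total variation. A sufficiently small fixed $h$ therefore gives $|J_h(P_A)-\mathcal R_\alpha(A)|\le\delta/4$ for all $A$.

Apply (i) to $J_h$, with contamination and accuracy small enough that the loss is at most $\delta/4$. It suffices to evaluate $J_h$ to accuracy $\delta/8$. By Theorem 1(ii), this is a numerical integration over a fixed bounded region of $\mathbb R^{k+1}$. ∎

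### A.4 Proof of Theorem 3

Extend $\ell(B,A)$ by the same formula to contractions, that is, to $p\times d$ matrices $B$ with $\|B\|_{\rm op}\le1$. The polar decomposition $B=B'S$, with $B'$ a frame, gives $\ell(B,A)\ge\ell(B',A)$. Hence

$$\sup_{A\in\mathcal A}\ell(B,A)\ge\operatorname{rad}\mathcal A\quad\text{for every contraction }B.\tag{8}$$

**Lemma 4.** *There is $N_0=N_0(d,\delta)$ such that every set $\mathcal A$ of $d$-frames, in any dimension, has a subset of at most $N_0$ frames with radius at least $\operatorname{rad}\mathcal A-\delta$.*

*Proof.* The loss is a uniformly continuous function of $A^\top B$. Choose $\kappa>0$ so that $\|A^\top(B-B')\|\le\kappa$ implies $|\ell(B,A)-\ell(B',A)|\le\delta/2$. Fix a $(\kappa/2)$-net of the $d\times d$ contractions in Frobenius norm.

Build a tree of contractions with root $0$ and depth $\lceil2d/\kappa^2\rceil$. At a node $B'$, use (8) to select $A\in\mathcal A$ with $\ell(B',A)\ge\operatorname{rad}\mathcal A-\delta/2$. For each $G$ in the net, give this node the child $B''$ obtained by projecting $B'+A(G-A^\top B')$ onto the convex set of contractions. The number of selected frames is bounded in terms of $d$ and $\delta$.

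Suppose that a frame $B$ has loss less than $\operatorname{rad}\mathcal A-\delta$ against every selected frame. Then $\|A^\top(B-B')\|>\kappa$ at each node. For the $G$ nearest to $A^\top B$,
$$\|B-B''\|^2\le\|B-B'\|^2-\|A^\top(B-B')\|^2+\|A^\top B-G\|^2\le\|B-B'\|^2-3\kappa^2/4.$$
The squared distance starts at $d$, so it would become negative along a branch. ∎

Take $N_0\ge2$ and $q=N_0d$.

**Lemma 5.** *For all sufficiently large $r$ the following holds. Let $Q'$ be a law on $[0,1]\times\mathbb R^q$, and let $P_i\in\mathcal M(A_i)$ satisfy $\Delta_r(P_i,Q')\le1/r$ for $i\le N_0$. Then $\operatorname{rad}\{A_i\}\le b(\varepsilon)+\delta$.*

*Proof.* Take counterexamples with $r\to\infty$. By compactness, along a subsequence the frames converge, the $P_i$ converge weakly, and $Q'$ converges vaguely to a measure of mass at most one. Retain the same letters for the limits, so that $P_i\in\mathcal M(A_i)$. Add mass to $Q'$ to make it a probability law.

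For every compactly supported Lipschitz $f$ with values in $[0,1]$, we have $P_if-\varepsilon\le Q'f$ or $(1-\varepsilon)P_if\le Q'f$, according to the scheme. Hence $Q'\in\mathcal N_\varepsilon(P_i)$ for all $i$. The radius is continuous in the frames, so its limit is at least $b(\varepsilon)+\delta$. This contradicts (3). ∎

*Proof of (i).* Fix such an $r\ge\max(1,1/\delta)$. With high probability, a Huber sample is a replacement sample at the level used in Step 0. The algorithm constructs polynomially many lists, so with high probability all are valid. Define
$$\psi(A)=\sup_H\min_{P'\in\mathcal M_q}\Delta_r(P',Q_H),$$
where $H$ ranges over all $q$-frames extending $A$. An orthogonal map $O$ carries the extensions of $A$ bijectively onto those of $OA$. Therefore

$$|\psi(OA)-\psi(A)|\le\tau\ \text{ for each $\delta_1$-symmetry }O,\qquad|\widehat\psi(A)-\psi(A)|\le2\tau.\tag{9}$$

Let $A_0$ be the true frame. By (M2), $P_H\in\mathcal M_q$ whenever $H$ extends $A_0$. Theorem 1(i) and (7) then give $\psi(A_0)\le\delta_1+o_P(1)$, which is at most $2\tau$ with high probability. Under Huber contamination, (7) is applied to the unchanged observations. These form a sample from $P$ of size $\{1-\varepsilon+o_P(1)\}n$.

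First we bound the loss by $v$. Given $B\in\mathcal L_d$, extend it to a $2d$-frame whose span contains the columns of $A_0$. Move this frame into $\mathcal L_{2d}(B)$ by a $\delta_1$-symmetry, which fixes $B$. An orthogonal map $O_2$ close to the identity then moves the image of $A_0$ into $\mathcal C(B)$. By Theorem 1(ii),
$$\beta(Q_H,Q_{O_2H})\le\sqrt{qC}\,\|O_2-I\|_{\rm op}.$$
If the net in Step 2 is fine enough, $O_2$ is thus a $\delta_1$-symmetry within $\delta_1$ of the identity. The resulting $A\in\mathcal C(B)$ has $\widehat\psi(A)\le6\tau$ by (9), and $\ell(B,A)\ge\ell(B,A_0)-\delta_1$. In particular,

$$\ell(\widehat A,A_0)\le v(\widehat A)+\delta.\tag{10}$$

Next let $\mathcal A=\{A:\psi(A)\le9\tau\}$, and let $B_*$ attain its radius. Choose a $\delta_1$-symmetry with $B=OB_*\in\mathcal L_d$. By (9), every $A$ counted in $v(B)$ has $O^{-1}A\in\mathcal A$. Hence

$$v(\widehat A)\le v(B)\le\operatorname{rad}\mathcal A.\tag{11}$$

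Finally, apply Lemma 4 to $\mathcal A$. The selected frames lie in a common $q$-dimensional subspace. Let $Q'$ be the law under $Q$ of the response and the projection of $X$ onto that subspace. Each selected frame extends to an orthonormal basis of the subspace, and $9\tau=1/r$. Since $\Delta_r$ is invariant under orthogonal changes of coordinates, Lemma 5 applies. It gives $\operatorname{rad}\mathcal A\le b(\varepsilon)+2\delta$. Combine this with (10) and (11), and replace $\delta$ by $\delta/3$.

*Proof of (ii).* By (3) and Lemma 4, in some fixed dimension $p_0$ there are a law $Q'$ and laws $P_i\in\mathcal M(A_i)$, $i\le N_1$, with $Q'\in\mathcal N_{\varepsilon'}(P_i)$ and $\operatorname{rad}\{A_i\}\ge b(\varepsilon')-\delta$. Append $p-p_0$ independent standard normal coordinates to all of these laws. This preserves the neighborhoods and, by (M3), the model.

The first $p_0$ rows of a frame form a contraction. By (8), every estimate therefore has loss at least $b(\varepsilon')-\delta$ against some $A_i$. Under sampling from the extended $Q'$, this occurs for one fixed $i$ with probability at least $1/N_1$.

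Under Huber contamination, such a sample is admissible for $P_i$. Under replacement, a maximal coupling produces it from a sample from $P_i$ with at most $\varepsilon n$ changes, except with probability tending to zero. Take $c_0=1/(2N_1)$. ∎

### A.5 Proof of Proposition 2

We use two facts about log-concave densities in a fixed dimension, with covariance between $\rho^{-2}I$ and $\rho^2I$. First, weak convergence of such laws implies $L^1$ convergence to a log-concave density [3]. Second, after centering, $f(x)\le Ce^{-c|x|}$ everywhere and $f(x)\ge c$ for $|x|\le c$, with uniform positive constants [14].

The first fact, with the Arzelà–Ascoli theorem for $z\mapsto F_z$, shows that the class is weakly closed. Condition (4) passes to the limit because tightness bounds the relevant values of $s$. Marginalization and products with normal laws preserve log-concavity and (1), which gives (M2) and (M3). If $v$ is orthogonal to a dimension reduction subspace, then $F_z$ is constant along $A^\top v$ on the convex support of $Z$. Condition (4) forces $A^\top v=0$, which gives (M1).

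Let $P\in\mathcal M(A)$ and $P'\in\mathcal M(A')$ have intersecting $\varepsilon$-neighborhoods, and suppose that $\theta=\ell(A,A')>0$. It suffices to show that $\theta\le C\varepsilon$. Project onto the span of $A$ and $A'$, which has dimension at most $2d$. Let $f$ be the density of the predictor there under $P$, with the origin placed at its mean. Since $\mathrm{TV}(P,P')\le2\varepsilon$,
$$\int\mathrm{TV}(F_{A^\top x},F'_{A'^\top x})f(x)\,dx\le4\varepsilon.$$
Choose a unit $v$ with $A'^\top v=0$ and $A^\top v=\theta e$, where $|e|=1$. For every real $t$, the triangle inequality gives

$$\int\beta(F_{A^\top x},F_{A^\top x+t\theta e})\min\{f(x),f(x+tv)\}\,dx\le8\varepsilon.\tag{12}$$

Let $\Omega=\{f\ge c_1\}$ and $\Omega_1=(1-c_2)\Omega$. By the second fact, $c_1$ and then $c_2$ can be chosen, depending only on $d,\rho,\lambda$, so that $\Omega_1$ has probability at least $1-\lambda/4$. The set $\Omega$ is convex and uniformly bounded. It contains a ball of a fixed radius $2t_0$ about each point of $\Omega_1$.

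Put $\Omega'=A^\top\Omega_1$. For $z\in\Omega'$ and $|t|\le t_0$, the fiber $\{A^\top x=z\}$ contains a ball of radius $t_0$ on which the minimum in (12) is at least $c_1$. Therefore
$$\int_{\Omega'}\beta(F_z,F_{z+ue})\,dz\le C\varepsilon\qquad\text{for }|u|\le t_0\theta.$$
Any segment in the convex set $\Omega'$ can be divided into at most $C/\theta$ equal steps of length at most $t_0\theta$. Summing over the steps gives, for every $s$,
$$\int_{\Omega'\cap(\Omega'-se)}\beta(F_z,F_{z+se})\,dz\le C\varepsilon/\theta.$$
The density $f_Z$ is uniformly bounded, and the remaining values of $z$ contribute at most $\lambda/2$ to the integral in (4). Hence $\lambda/2\le C\varepsilon/\theta$. ∎
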